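\documentclass[final]{siamltex}

\usepackage{latexsym, amssymb, amsmath}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Real spectra, subtraction-free determinants, and the relative conditioning of eigenvalues of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study when all the eigenvalues of a matrix polynomial, however small or large, are determined to high relative accuracy by its data. We consider families of regular matrix polynomials whose entries are polynomials in independent positive parameters. Assume that the spectrum is real, that the multiplicities of $0$ and $\infty$ are constant, and that the squared modulus of the leading coefficient of the determinant is subtraction-free, as it is for monic families. We prove that high relative accuracy holds if and only if one explicit polynomial built from the determinant is subtraction-free, and also if and only if the parameters merely determine the orders of magnitude of the eigenvalues. No symmetry is required. For complex spectra, the same equivalences hold with a H\"older bound in place of the linear one. When the determinant is real and affine in each parameter, a nonnegative spectrum is enough by itself: every simple positive eigenvalue has relative condition number at most $1$ with respect to each parameter. As a consequence, a real $n\times n$ matrix polynomial with only simple positive eigenvalues lies within real componentwise distance $2n/\kappa$ of an ill-posed problem, where $\kappa$ is the componentwise relative condition number of any of its eigenvalues.
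\end{abstract}

%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secintro}
Consider an $n\times n$ matrix polynomial of grade $k$,
\begin{equation}\label{pol}
P(\lambda)=\sum_{i=0}^k\lambda^iB_i,\qquad B_i\in\mathbb{C}^{n\times n},
\end{equation}
which is regular, that is, whose determinant is not identically zero. Its finite eigenvalues are the roots of $\det P(\lambda)$, and $\infty$ is an eigenvalue of multiplicity $nk-\deg\det P$.

Anguas, Bueno, and Dopico \cite{ABD} found the exact relations between the homogeneous and non-homogeneous condition numbers of these eigenvalues, and used them to ask whether eigenvalues of very small or very large modulus are computable. For pencils under normwise perturbations their answer is mostly negative. If both coefficients are perturbed relative to the larger of their norms, then the relative condition number of every simple, finite, nonzero eigenvalue satisfies \cite[Proposition 4.4]{ABD}
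\begin{equation}\label{barrier}
\kappa_r(\lambda_0,P)\geq |\lambda_0|+|\lambda_0|^{-1}.
\end{equation}

The standard way around a barrier such as \eqref{barrier} is to describe the problem by parameters and to perturb only these. Thus, we let the entries of the $B_i$ be polynomials in positive parameters $t_1,\ldots,t_m$, and we call the resulting set of regular matrix polynomials a \emph{family}. The parameters determine the eigenvalues \emph{to high relative accuracy} if relative changes of size $\epsilon$ in the $t_i$ cause relative changes $O(\epsilon)$ in all finite nonzero eigenvalues, uniformly over the family. This leads to two questions:
\begin{itemize}
\item which families have this property, and can it be read off from $\det P(\lambda)$?
\item if a real eigenvalue is ill-conditioned, must a small real change of the same data produce an ill-posed problem?
\end{itemize}

The first question has been studied class by class. High relative accuracy is known for the singular values of bidiagonal \cite{DK}, acyclic \cite{DG}, total signed compound \cite{DGESVD}, and diagonally dominant matrices \cite{DDY}. For singular values in general, a well-determined determinant is necessary and well-determined minors are sufficient \cite{DGESVD}. Less is known without symmetry. The survey \cite{DDHK} lists two nonsymmetric classes, the totally nonnegative matrices \cite{Koev} and certain sign regular matrices \cite{KD}. It also singles out the avoidance of inaccurate cancellation as the common feature of most accurate algorithms. For an eigenvalue this feature might seem too weak, since the roots of a polynomial can be extremely sensitive to its coefficients. Concerning the second question, normwise answers for matrices go back to Wilkinson \cite{Wil} and Demmel \cite{Dem}, and Rump \cite{Rump} proved a real componentwise theorem for matrix inversion.

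Our main result, Theorem \ref{main}, answers the first question for families with real spectrum. We assume that the multiplicities of $0$ and $\infty$ are constant, which is clearly necessary, and that the leading coefficient of the determinant is free of cancellation, which is automatic for monic families and for the standard eigenvalue and singular value problems. Then high relative accuracy is \emph{equivalent} to the existence of a subtraction-free formula for the mean of $|\det P(\lambda)|^2$ on the circles $|\lambda|=r$. For real families with positive spectrum, it is equivalent to the existence of such formulas for the coefficients of $\det P(-\lambda)$, up to a common sign. Moreover, it holds as soon as the parameters determine the eigenvalues within some fixed factor.

For real families with positive spectrum we also obtain explicit bounds, which involve neither the eigenvectors, nor the gaps, nor the number of eigenvalues. The simplest one is Theorem \ref{affine}. It implies that, if the parameters multiply real terms of rank one and no eigenvalue ever leaves $[0,\infty]$, then the relative condition number with respect to all the parameters together is at most $2n$. Theorem \ref{distance} deduces from this an affirmative answer to the second question for entrywise perturbations of real matrix polynomials with positive spectrum.

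Several ideas come from earlier work. That real roots depend in a locally Lipschitz way on smooth parameters is Bronshtein's theorem \cite{Bro}; see \cite{Wak} for a complex-analytic proof and \cite{PR} for quantitative versions. Those results bound absolute variations, with constants that depend on the degree. Subharmonicity is a classical tool in spectral theory \cite{Aup}. The H\"older estimate in Theorem \ref{main} follows Ostrowski's argument for scalar polynomials \cite{Ost}, and the passage from an inequality to a subtraction-free formula is a theorem of Handelman \cite{Han}.

Section \ref{secdef} collects the definitions. Section \ref{seccomp} compares the conditioning of the eigenvalues with that of the coefficients of the determinant, and section \ref{secgeom} interprets the results in terms of distances. Section \ref{seccomput} contains the characterization and its applications, and section \ref{secfinal} the conclusions.

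%%%%%%%%%%%%%%%%%%%%
\section{Condition numbers and families of matrix polynomials}\label{secdef}
We write $j=0:N$ for $j=0,1,\ldots,N$, and $\ii=\sqrt{-1}$. Absolute values of matrices and inequalities between them are entrywise. We set $\T=(0,\infty)^m$ and, for $t\in\T$, $z\in\mathbb{C}^m$, and a vector $\nu$ of nonnegative integers,
$$te^z:=(t_1e^{z_1},\ldots,t_me^{z_m}),\qquad t^\nu:=t_1^{\nu_1}\cdots t_m^{\nu_m}.$$
The letters $\delta$ and $\varphi$ always denote real vectors.

\subsection{Normwise and componentwise condition numbers}
Let $\lambda_0$ be a simple, finite, nonzero eigenvalue of \eqref{pol}, with right and left eigenvectors $x$ and $y$. Its relative condition numbers for the perturbations $\|\Delta B_i\|_2\leq\epsilon\omega_i$ (see \cite{Tis}) and $|\Delta B_i|\leq\epsilon W_i$ are, respectively,
$$\kappa_r(\lambda_0,P)=\frac{\big(\sum_{i}|\lambda_0|^i\omega_i\big)\|y\|_2\|x\|_2}{|\lambda_0|\,|y^*P'(\lambda_0)x|},\qquad
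\kappa_c(\lambda_0,P)=\frac{\sum_{i}|\lambda_0|^i\,|y|^TW_i|x|}{|\lambda_0|\,|y^*P'(\lambda_0)x|}.$$
Here the numbers $\omega_i$ and the matrices $W_i$ are arbitrary nonnegative weights. The homogeneous condition number $\kappa_\theta$ uses normwise perturbations and measures the change of the eigenvalue in the chordal distance $\chi(a,b)=|a-b|/\sqrt{(1+|a|^2)(1+|b|^2)}$. By \cite[Theorem 3.5 and Proposition 4.1]{ABD},
\begin{equation}\label{ABDid}
\kappa_\theta(\lambda_0,P)=\chi(\lambda_0,0)\,\chi(\lambda_0,\infty)\,\kappa_r(\lambda_0,P).
\end{equation}

\subsection{Condition numbers with respect to parameters}

\begin{definition}\label{family}
A \emph{family} is a matrix polynomial $P(\lambda;t)=\sum_{i=0}^k\lambda^iB_i(t)$, regular for every $t\in\T$, such that the entries of the $B_i(t)$ are complex polynomials in $t$. We write
$$\det P(\lambda;t)=\lambda^{n_0}\,p(\lambda;t),\qquad p(\lambda;t)=\sum_{j=0}^Nc_j(t)(-\lambda)^{N-j},$$
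where neither $c_0$ nor $c_N$ is the zero polynomial, and we assume $N\geq1$. We call $c_0,\ldots,c_N$ the \emph{characteristic coefficients}, and $d\geq1$ denotes a bound on their total degrees. The family is \emph{real} if the $c_j$ have real coefficients, and \emph{proper} if $c_0c_N$ has no zeros in $\T$.
\end{definition}

In a family that is not proper, some eigenvalue reaches $0$ or $\infty$ at a point of $\T$, and no relative accuracy is possible there. In a proper family, every member has $N$ finite nonzero eigenvalues $\lambda_1(t),\ldots,\lambda_N(t)$, which we call its \emph{spectrum}, and $c_j/c_0$ is their $j$th elementary symmetric function. A positive spectrum is numbered in decreasing order. If a real proper family has positive spectrum for all $t$, then all the $c_j$ have one and the same sign on $\T$. We take this sign to be positive, multiplying a row of $P$ by $-1$ if needed.

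For a simple, finite, nonzero eigenvalue $\lambda_0$ of $P(\lambda;t)$, the relative condition numbers with respect to $t_i$ and with respect to all the parameters are
$$\kappa^{(i)}(\lambda_0,t):=\left|\frac{t_i}{\lambda_0}\frac{\partial\lambda_0}{\partial t_i}\right|
=\frac{t_i\,|y^*\frac{\partial P}{\partial t_i}(\lambda_0;t)x|}{|\lambda_0|\,|y^*P'(\lambda_0;t)x|},
\qquad \kappa_s(\lambda_0,t):=\sum_{i=1}^m\kappa^{(i)}(\lambda_0,t).$$

\subsection{Subtraction-free polynomials}
A real polynomial is \emph{subtraction-free} if it is the quotient of two nonzero polynomials with nonnegative coefficients. Equivalently, it can be evaluated from its variables and positive constants by additions, multiplications, and divisions. An example is $t^2-t+1=(t^3+1)/(t+1)$.

For $g=\sum_\nu g_\nu t^\nu$ we put $\widehat g=\sum_\nu|g_\nu|t^\nu$. For $v\in\mathbb{R}^m$, we denote by $\mathrm{in}_v\,g$ the sum of the nonzero terms of $g$ for which $v^T\nu$ is largest.

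\begin{theorem}\label{handelman}{\rm\cite[Section V]{Han}; see also \cite{DT}.}
Let $g$ be a real polynomial such that $\mathrm{in}_v\,g>0$ on $\T$ for every $v\in\mathbb{R}^m$, including $v=0$. Then there is a nonzero polynomial $h$ with nonnegative coefficients such that $gh$ has nonnegative coefficients.
\end{theorem}

We will use this theorem through the following lemma.

\begin{lemma}\label{sf}
Let $\epsilon_0>0$.
\begin{itemize}
\item[(i)] For every complex polynomial $g$ there is a constant $C$ such that
$\widehat g(t)\leq C\max_{\|\delta\|_\infty\leq\epsilon_0}|g(te^\delta)|$ for all $t\in\T$.
\item[(ii)] A real polynomial $g$ that is positive on $\T$ is subtraction-free if and only if there is a constant $\Gamma$ such that $g(te^\delta)\leq\Gamma g(t)$ for all $t\in\T$ and $\|\delta\|_\infty\leq\epsilon_0$.
\end{itemize}
\end{lemma}

\begin{proof}
On the polynomials of degree at most $\deg g$, the sum of the moduli of the coefficients and the maximum modulus on $[e^{-\epsilon_0},e^{\epsilon_0}]^m$ are equivalent norms. Applying this to $s\mapsto g(t_1s_1,\ldots,t_ms_m)$ gives (i).

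If $g=g_1/g_2$, where $g_1$ and $g_2$ have nonnegative coefficients, we can take $\Gamma=e^{\epsilon_0(\deg g_1+\deg g_2)}$. Conversely, if $\Gamma$ exists, then $\widehat g\leq C\Gamma g$ on $\T$ by (i). Replace $t$ by $te^{\xi v}$, divide by the largest of the factors $e^{\xi v^T\nu}$ that occur, and let $\xi\to+\infty$. We get $0<\mathrm{in}_v\,\widehat g\leq C\Gamma\,\mathrm{in}_v\,g$ on $\T$, and Theorem \ref{handelman} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{Comparison of the conditioning of eigenvalues and characteristic coefficients}\label{seccomp}
In this section we give the parameters complex values. If the eigenvalues cannot turn too far around the origin for complex parameters, and do not turn at all for real ones, then they can only move slowly along their rays. We first make this precise and then apply it to three types of families.

\subsection{A Schwarz lemma for roots on rays}
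A \emph{ray} is a set $\{re^{\ii\theta}:r>0\}$. Its \emph{sector of half-angle $\alpha$} is $\{re^{\ii\theta'}:r>0,\ |\theta'-\theta|<\alpha\}$. We put $S_\sigma=\{\zeta\in\mathbb{C}:|\im\zeta|<\sigma\}$.

\begin{lemma}\label{schwarz}
Let $\mathcal R$ be a finite union of rays whose sectors of half-angle $\alpha\leq\pi$ are disjoint. Let $q(\lambda,\zeta)$ be a polynomial in $\lambda$ whose coefficients are holomorphic in $S_\sigma$ and whose leading coefficient has no zeros there. Assume that the roots lie in those sectors for all $\zeta\in S_\sigma$, and on $\mathcal R$ for real $\zeta$. Then,
\begin{itemize}
\item[(i)] the angle between any root of $q(\cdot,\zeta)$ and $\mathcal R$ is at most $(\alpha/\sigma)|\im\zeta|$;
\item[(ii)] for real $\zeta$, the number of roots on each ray is constant and, if the roots on each ray are ordered by modulus,
$$\big|\log|\lambda_j(\xi)|-\log|\lambda_j(\xi')|\big|\leq\frac{\alpha}{\sigma}\,|\xi-\xi'|,\qquad \xi,\xi'\in\mathbb{R}.$$
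\end{itemize}
\end{lemma}

\begin{proof}
The roots depend continuously on $\zeta$, so each sector contains a constant number of them. Outside a discrete set $Z\subset S_\sigma$, they are locally given by holomorphic functions $\lambda_j(\zeta)$, any two of which are either identical or nowhere equal \cite[Section II.1.1]{Kato}. If $\lambda_j$ lies in the sector of the ray of argument $\theta$, let $g_j=\log(e^{-\ii\theta}\lambda_j)$, with the principal branch. The function
$$U(\zeta):=\max_j|\im g_j(\zeta)|$$
is continuous in $S_\sigma$. It is subharmonic outside $Z$, being locally a maximum of harmonic functions. Moreover, $0\leq U<\alpha$, and $U=0$ on $\mathbb{R}$.

Therefore $U(\zeta)-(\alpha/\sigma)\im\zeta$ is bounded and subharmonic on $\{0<\im\zeta<\sigma\}\setminus Z$, and its upper limit is nonpositive on the lines $\im\zeta=0$ and $\im\zeta=\sigma$. The maximum principle for bounded subharmonic functions allows countably many exceptional boundary points \cite[Theorem 3.6.9]{Ran}, here $\infty$ and the points of $Z$. Hence $U(\zeta)\leq(\alpha/\sigma)\im\zeta$. The lower half of the strip is treated in the same way, which proves (i).

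Near a real point $\xi\notin Z$, each $g_j$ is holomorphic and real on the real axis. Thus $\im g_j(\xi+\ii\eta)=\eta g_j'(\xi)+O(\eta^2)$, and (i) gives $|g_j'(\xi)|\leq\alpha/\sigma$. The ordered roots are continuous on $\mathbb{R}$ and coincide locally with these branches outside $Z$. Integration gives (ii).
\end{proof}

For the positive axis we can take $\alpha=\pi$. The hypothesis on complex $\zeta$ then says only that $q(-r,\zeta)\neq0$ for all $r\geq0$.

\subsection{Families with positive spectrum}
The roots of $\prod_{j=1}^N(\lambda-j)$ are famously sensitive to arbitrary changes of the coefficients. The next result shows that this sensitivity is not seen along polynomial deformations of moderate degree that keep the roots positive.

\begin{theorem}\label{local}
Let $P(\lambda;t)$ be a real family, $t\in\T$, and $0<h<1$. Assume that, whenever $|\tilde t_i-t_i|\leq ht_i$ for $i=1:m$, the polynomial $p(\cdot;\tilde t)$ has $N$ positive roots and
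$$|c_j(\tilde t)-c_j(t)|\leq|c_j(t)|/3,\qquad j=0:N.$$
Then $\kappa_s(\lambda_0,t)\leq4d/h$ for every simple positive eigenvalue $\lambda_0$ of $P(\lambda;t)$.
\end{theorem}

\begin{proof}
The partial derivatives of $\lambda_0$ are real. So there are signs $\delta_i=\pm1$ such that $\kappa_s(\lambda_0,t)$ is the derivative at $s=0$ of $\log\lambda_0$ along the path $t_i(s)=t_i(1+s\delta_i)$.

The polynomials $c_j(t(s))/c_j(t)-1$ have degree at most $d$ and modulus at most $1/3$ on $[-h,h]$. By Bernstein's inequality on the growth of polynomials, their modulus is at most $e/3<1$ inside the ellipse with foci $\pm h$ and semiaxes $h\cosh(1/d)$ and $h\sinh(1/d)$. Hence every $c_j(t(s))/c_j(t)$ has positive real part in the disc $|s|<h/d$. Since the numbers $c_j(t)$ have the same sign, neither $c_0(t(s))$ nor $p(-r;t(s))$, $r\geq0$, vanishes in this disc.

The map $s=(h/d)\tanh(\zeta/4)$ takes $S_\pi$ onto the disc and $\mathbb{R}$ onto its real diameter. Lemma \ref{schwarz} with $\alpha=\sigma=\pi$ bounds the derivative of $\log\lambda_0$ with respect to $\zeta$ by $1$. At $\zeta=0$ this derivative is $h\kappa_s(\lambda_0,t)/(4d)$.
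\end{proof}

\begin{corollary}\label{comparison}
Consider a real proper family with positive spectrum. Let $\kappa$ be the supremum of $\kappa_s$ over the simple positive eigenvalues of its members, and let
$$K:=\sup_{t\in\T}\max_{j=0:N}\sum_{i=1}^m\left|\frac{t_i}{c_j}\frac{\partial c_j}{\partial t_i}\right|.$$
Then $\kappa\leq20\,d\max\{K,1\}$. If $c_0$ is constant and some member has $N$ distinct positive eigenvalues, then also $K\leq N\kappa$.
\end{corollary}

\begin{proof}
Let $K'=\max\{K,1\}$ be finite and let $h=1/(5K')$. If $|\tilde t_i-t_i|\leq ht_i$, then $|\log(\tilde t_i/t_i)|\leq h/(1-h)\leq1/(4K')$. So the relative change of $c_j$ is at most $e^{1/4}-1<1/3$, and Theorem \ref{local} applies.

For the second claim, the spectrum is simple on a dense subset of $\T$. There, any directional derivative of $\log c_j$ is a convex combination of sums of $j$ directional derivatives of the $\log\lambda_l$.
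\end{proof}

\subsection{Characteristic coefficients without negative terms}
Let $\mathcal N$ be the set of exponents $\nu$ that occur in some $c_j$, and define its width in the direction $\delta$ by
$$w(\delta):=\max_{\nu,\nu'\in\mathcal N}(\nu-\nu')^T\delta\;\leq\;2d\,\|\delta\|_\infty.$$
The two parts of the next theorem are relative analogues of the theorems of Weyl and of Bauer and Fike for Hermitian matrices. Multiple eigenvalues are allowed.

\begin{theorem}\label{weyl}
Consider a proper family with positive spectrum such that the polynomials $c_j$ have nonnegative coefficients. Let $t\in\T$ and $\delta,\varphi\in\mathbb{R}^m$.
\begin{itemize}
\item[(i)] For $j=1:N$,
$$\left|\log\frac{\lambda_j(te^\delta)}{\lambda_j(t)}\right|\leq w(\delta).$$
\item[(ii)] If $w(\varphi)<\pi/2$, then every root $\mu$ of $p(\cdot;te^{\delta+\ii\varphi})$ satisfies
$$|\arg\mu|\leq w(\varphi),\qquad \min_j\left|\log\frac{|\mu|}{\lambda_j(t)}\right|\leq w(\delta)+2\tan w(\varphi).$$
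\end{itemize}
\end{theorem}

\begin{proof}
A direction of width zero only multiplies $p$ by a nonzero scalar, so we may assume that the widths are positive.

If $|\im\zeta|<\pi/w(\delta)$, the arguments of the numbers $(te^{\zeta\delta})^\nu$, $\nu\in\mathcal N$, lie in an interval of length less than $\pi$. No nontrivial nonnegative combination of these numbers is zero. In particular, $c_0(te^{\zeta\delta})\neq0$ and $p(-r;te^{\zeta\delta})\neq0$ for $r\geq0$. Lemma \ref{schwarz} with $\alpha=\pi$ and $\sigma=\pi/w(\delta)$ gives (i).

By (i), it is enough to prove (ii) for $\delta=0$. Let $\psi=w(\varphi)$ and $q(\lambda,\zeta)=p(\lambda;te^{\zeta\varphi/\psi})$, so that $q(\mu,\ii\psi)=0$. As above, Lemma \ref{schwarz} applies to $q$, now with $\sigma=\pi$. It gives
\begin{equation}\label{cone}
q(\lambda,\zeta)=0,\quad\zeta\in S_\pi\quad\Longrightarrow\quad\lambda\neq0,\quad|\arg\lambda|\leq|\im\zeta|,
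\end{equation}
which contains the bound on $\arg\mu$.

To bound $|\mu|$ we deform analytic discs, as in proofs of the edge-of-the-wedge theorem. For $u,v\in\mathbb{C}\setminus(-\infty,0]$, let
$$Q(u,v):=q(uv,\log u-\log v).$$
If $u$ and $v$ have arguments $\theta_1,\theta_2\in(0,\pi)$, then
$$|\arg(uv)|=\min\{\theta_1+\theta_2,\,2\pi-\theta_1-\theta_2\}>|\theta_1-\theta_2|,$$
and $Q(u,v)\neq0$ by \eqref{cone}. The same holds if $u$ and $v$ both lie in the open lower half-plane.

Let $g>0$, $A=|\mu|^{1/2}e^{-g}$, and $B=|\mu|^{1/2}e^{g}$, and suppose that $[A^2,B^2]$ contains no $\lambda_j(t)$. The function $\phi(z)=(A+Be^z)/(1+e^z)$ maps $S_\pi$ into $\mathbb{C}\setminus(-\infty,0]$ and preserves the sign of the imaginary part. It maps $S_{\pi/2}$ onto the open disc $D$ with diameter $[A,B]$. For $c\in S_{\pi/2}$, consider
$$G_c(z):=Q\big(\phi(z+c),\phi(z-c)\big),\qquad|\im z|\leq\pi/2.$$
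By the previous paragraph, $G_c$ has no zeros on the lines $\im z=\pm\pi/2$. As $\re z\to-\infty$ and $\re z\to+\infty$, it tends to the nonzero numbers $p(A^2;t)$ and $p(B^2;t)$, uniformly in $\im z$ and locally uniformly in $c$. By the argument principle, the number of zeros of $G_c$ in $S_{\pi/2}$ does not depend on $c$. It is zero, because $G_0(z)=p(\phi(z)^2;t)$ has none. Hence $Q\neq0$ on $D\times D$.

Now $Q(u,v)=0$ for $u=\mu^{1/2}e^{\ii\psi/2}$ and $v=\mu^{1/2}e^{-\ii\psi/2}$, whose arguments lie in $[-\psi,\psi]$. A point $|\mu|^{1/2}e^{\ii\theta}$ belongs to $D$ exactly when $\cosh g\cos\theta>1$. Therefore $\cosh g\leq1/\cos\psi$, and so $g\leq\sinh g\leq\tan\psi$. Thus $[|\mu|e^{-2g},|\mu|e^{2g}]$ contains some $\lambda_j(t)$ for every $g>\tan\psi$, which proves (ii).
\end{proof}

\subsection{Multi-affine families}
We call a family \emph{multi-affine} if the $c_j$ have degree at most one in each parameter. The basic case, in which we can take $d=n$, is
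\begin{equation}\label{rankone}
P(\lambda;t)=P_0(\lambda)+\sum_{i=1}^mt_iR_i(\lambda),\qquad\operatorname{rank}R_i(\lambda)\leq1.
\end{equation}
Products of such expressions with disjoint sets of parameters are also multi-affine. For a single parameter, real-rootedness of the whole family is known to be an interlacing property \cite{Ded,CS}. We now show that, for multi-affine families, no hypothesis on the signs of the coefficients is needed.

\begin{theorem}\label{affine}
Consider a real multi-affine family.
\begin{itemize}
\item[(i)] If all the eigenvalues of all its members lie in $[0,\infty]$, then the family is proper and
$$\left|\log\frac{\lambda_j(te^\delta)}{\lambda_j(t)}\right|\leq\min\{\|\delta\|_1,\ 2d\|\delta\|_\infty\},\qquad j=1:N.$$
In particular, $\kappa^{(i)}\leq1$ and $\kappa_s\leq\min\{m,2d\}$ for every simple positive eigenvalue.
\item[(ii)] Conversely, assume that some member has $N$ distinct positive eigenvalues and that $\kappa_s$ is bounded over the simple positive eigenvalues of all members. Then all the eigenvalues of all members lie in $[0,\infty]$.
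\end{itemize}
\end{theorem}

\begin{proof}
In case (i), $p(-1;t)$ has no zeros in the connected set $\T$, so we may assume that it is positive. For fixed $t$, the polynomial $r\mapsto p(-r;t)$ has only real nonpositive roots and is positive at $r=1$. Hence $c_j\geq0$ on $\T$ for all $j$.

Given $I\subseteq\{1,\ldots,m\}$, put $t_i=\tau$ for $i\in I$ and $t_i=1/\tau$ for $i\notin I$. Since $c_j$ is multi-affine, $\tau^{-|I|}c_j(t)$ tends to the coefficient of $\prod_{i\in I}t_i$ as $\tau\to\infty$. So all the coefficients of $c_j$ are nonnegative. Then $c_0$ and $c_N$ are positive on $\T$, and Theorem \ref{weyl} applies. Finally, $w(\delta)\leq\|\delta\|_1$ because $\mathcal N\subseteq\{0,1\}^m$.

To prove (ii), let $K>0$ be a bound for $\kappa_s$, and let $\Omega$ be the set of $t\in\T$ for which $p(\cdot;t)$ has $N$ distinct positive roots. Fix a point of $\Omega$ and let one coordinate $\tau=t_i$ vary. Along this line,
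$$p=f_0(\lambda)\big(f_1(\lambda)+\tau f_2(\lambda)\big),$$
where $f_0,f_1,f_2$ are real polynomials, $f_1$ and $f_2$ are coprime, and the roots of $f_0$ are simple and positive. We claim that all but finitely many points of the line lie in $\Omega$. This is clear if $f_1$ and $f_2$ are constant.

Otherwise, let $F=-f_1/f_2$. Let $J\subseteq(0,\infty)$ be the largest open interval around the initial value of $\tau$ on which $F(\lambda)=\tau$ has $N-\deg f_0$ distinct positive solutions. Each solution $\lambda(\tau)$ is injective on $J$, so it meets the roots of $f_0$ finitely often. Elsewhere it is a simple eigenvalue. By continuity, on all of $J$,
$$\left|\frac{\tau\lambda'(\tau)}{\lambda(\tau)}\right|\leq K,\qquad\text{that is,}\qquad|\lambda F'(\lambda)|\geq\frac{\tau}{K}.$$
Suppose that $J$ has an endpoint $\tau_1\in(0,\infty)$. By the first inequality, every solution has a finite positive limit at $\tau_1$. By the second, this limit is a simple solution of $F(\lambda)=\tau_1$. So the limits are distinct and $J$ can be extended, a contradiction. Hence $J=(0,\infty)$, and the claim follows.

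Applying the claim to the coordinates one after another shows that $\Omega$ is dense in $\T$. As all members are regular, (ii) follows from the continuity of the eigenvalues.
\end{proof}

\begin{remark}\normalfont
Theorem \ref{affine} is a dichotomy. In a real family \eqref{rankone} that has a member with $N$ distinct positive eigenvalues, either $\kappa_s$ is unbounded, or $\kappa^{(i)}\leq1$ and $\kappa_s\leq2n$ everywhere, whatever the grade and the number of parameters.

Part (i) fails for real spectra of both signs. The roots of $t_1\lambda^2+(t_2-1)\lambda-t_1$ are always real, simple, and nonzero, but $\kappa^{(2)}=1/(2t_1)$ at $t_2=1$. It also fails without multi-affinity, as $\lambda-(t_1-1)^2-t_2$ shows.
\end{remark}

%%%%%%%%%%%%%%%%%%%%
\section{A geometric interpretation}\label{secgeom}
Theorem \ref{affine} also gives information on a single matrix polynomial, because a bounded interval of perturbations can be mapped onto $(0,\infty)$ without destroying multi-affinity.

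\subsection{Interpretation in terms of the distance to ill-posedness}
Let $P(\lambda)$ be regular, with real coefficients and with all its eigenvalues in $[0,\infty]$. Let $\rho_c$ be the supremum of the $\epsilon\geq0$ such that $P+\Delta P$ keeps these properties for all \emph{real} perturbations with $|\Delta B_i|\leq\epsilon W_i$, $i=0:k$. Define $\rho_r$ in the same way with $\|\Delta B_i\|_2\leq\epsilon\omega_i$.

\begin{theorem}\label{distance}
For such a $P(\lambda)$ and each of its simple positive eigenvalues $\lambda_0$,
$$\kappa_c(\lambda_0,P)\leq\frac{2n}{\rho_c}\qquad\text{and}\qquad\kappa_r(\lambda_0,P)\leq\frac{2}{\rho_r}.$$
The constants $2n$ and $2$ cannot be reduced.
\end{theorem}

\begin{proof}
Take real unit eigenvectors $x$ and $y$, and let $0<\rho<\rho_c$. Let $E(\lambda)=\sum_i\lambda^iE_i$, where $(E_i)_{jl}=\operatorname{sgn}(y_j)\operatorname{sgn}(x_l)(W_i)_{jl}$. With $T=\operatorname{diag}(t_1,\ldots,t_n)$, consider
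$$(I+T)P(\lambda)+\rho(T-I)E(\lambda)=(I+T)\big[P(\lambda)+\rho(I+T)^{-1}(T-I)E(\lambda)\big].$$
Each parameter occurs in one row only, so this family has the form \eqref{rankone}. Since $|t_j-1|<t_j+1$, its members are regular and their eigenvalues lie in $[0,\infty]$. At $T=I$ it equals $2P$, and $P(\lambda_0)x=0$ gives $\kappa_s=\rho\,\kappa_c(\lambda_0,P)/2$. By Theorem \ref{affine}, this number is at most $m=n$.

For the second bound, let $0<\rho<\rho_r$ and $E(\lambda)=(\sum_i\lambda^i\omega_i)\,yx^T$. As $E$ has rank at most one, the $1\times1$ family
\begin{equation}\label{scalarfam}
(1+t)\det\Big(P(\lambda)+\rho\,\frac{t-1}{t+1}\,E(\lambda)\Big)
\end{equation}
is affine in its only parameter. At $t=1$ it has $\kappa_s=\rho\,\kappa_r(\lambda_0,P)/2$, which is at most $1$ by Theorem \ref{affine}.

Finally, let $Z_n(\lambda)$ be the $n\times n$ matrix with ones on the superdiagonal, $\lambda$ in position $(n,1)$, and zeros elsewhere. Take $P=I-Z_n(\lambda)$ and $W_i=|B_i|$. For $\epsilon<1$, the perturbed determinants are $a_1\cdots a_n-\lambda b_1\cdots b_n$ with $a_j,b_j\in[1-\epsilon,1+\epsilon]$. Hence $\rho_c=1$ and $\kappa_c(1,P)=2n$. The case $n=1$, $\omega_0=\omega_1=1$, gives equality in the second bound.
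\end{proof}

\begin{corollary}\label{illposed}
Let $P(\lambda)$ have real coefficients and $nk$ distinct positive eigenvalues, and let $\lambda_0$ be one of them with $\kappa_c(\lambda_0,P)>0$. Then there is a real perturbation with
$$|\Delta B_i|\leq\frac{2n}{\kappa_c(\lambda_0,P)}\,W_i,\qquad i=0:k,$$
such that $P+\Delta P$ is singular or has a zero, infinite, or multiple eigenvalue.
\end{corollary}

\begin{proof}
The polynomials with one of these properties form a closed set. Along a real segment that starts at $P$ and avoids this set, all the eigenvalues remain simple and positive. By Theorem \ref{distance}, the set is therefore reached by a real perturbation with $|\Delta B_i|\leq\epsilon W_i$ for every $\epsilon>2n/\kappa_c(\lambda_0,P)$. The result follows by compactness.
\end{proof}

\subsection{Interpretation in terms of the chordal distance}
The two chordal distances in \eqref{ABDid} are the distances from $\lambda_0$ to the endpoints of the arc $[0,\infty]$. Any other arc of $\mathbb{R}\cup\{\infty\}$ can play the same role.

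\begin{corollary}\label{arc}
Let $P(\lambda)$ have real coefficients, let $\rho>0$, and let $\mathcal A$ be a closed arc of $\mathbb{R}\cup\{\infty\}$ with endpoints $a\neq b$. Assume that, for all real perturbations with $\|\Delta B_i\|_2\leq\rho\omega_i$, the polynomial $P+\Delta P$ is regular and has all its eigenvalues in $\mathcal A$. Then every simple finite eigenvalue $\lambda_0$ in the interior of $\mathcal A$ satisfies
$$\kappa_\theta(\lambda_0,P)\leq\frac2\rho\;\frac{\chi(\lambda_0,a)\,\chi(\lambda_0,b)}{\chi(a,b)}.$$
\end{corollary}

\begin{proof}
In \eqref{scalarfam}, replace $\omega_i$ by $(-1)^i\omega_i$ if $\lambda_0<0$. Then, at $t=1$, the eigenvalue $\lambda_0$ moves with chordal speed $\rho\kappa_\theta(\lambda_0,P)/2$. Let $\mu(\lambda)$ be a real M\"obius transformation of $\mathcal A$ onto $[0,\infty]$. Changing the variable to $\mu$ in \eqref{scalarfam}, regarded as a polynomial of grade $nk$, gives an affine family with eigenvalues in $[0,\infty]$. By Theorem \ref{affine}, $\log\mu(\lambda_0)$ moves with speed at most $1$. The result follows from
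$$\left|\frac{\mu'(\lambda)}{\mu(\lambda)}\right|=\frac{\chi(a,b)}{\chi(\lambda,a)\,\chi(\lambda,b)}\cdot\frac{1}{1+\lambda^2},$$
since $|d\lambda|/(1+\lambda^2)$ is the chordal length element.
\end{proof}

Thus an eigenvalue near an endpoint that the spectrum cannot cross has a small homogeneous condition number. For $\mathcal A=[0,\infty]$, this gain is exactly the factor that is lost in \eqref{ABDid} when passing from $\kappa_\theta$ to $\kappa_r$.

%%%%%%%%%%%%%%%%%%%%
\section{Families with computable small and large eigenvalues}\label{seccomput}
We now consider families whose coefficients and spectrum may be complex. Define the real polynomial in $m+1$ variables
$$H(t,r):=\sum_{j=0}^N|c_j(t)|^2\,r^{2(N-j)}=\frac1{2\pi}\int_0^{2\pi}|p(re^{\ii\theta};t)|^2\,d\theta.$$

\subsection{The characterization}
The following theorem is our main result. Its constants may depend on the family, but not on $t$ or $\delta$.

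\begin{theorem}\label{main}
Consider a proper family such that $|c_0(t)|^2$ is subtraction-free. The following statements are equivalent:
\begin{itemize}
\item[(i)] There are $\epsilon_0>0$ and $\Gamma$ such that, with the eigenvalues ordered by modulus, $|\lambda_j(te^\delta)|\leq\Gamma|\lambda_j(t)|$ for all $t\in\T$, $\|\delta\|_\infty\leq\epsilon_0$, and $j=1:N$.
\item[(ii)] $H(t,r)$ is subtraction-free.
\item[(iii)] There are $\epsilon_0>0$ and $C$ such that, for all $t\in\T$ and $\|\delta\|_\infty\leq\epsilon_0$, the eigenvalues can be paired so that
$$|\lambda_j(te^\delta)-\lambda_j(t)|\leq C\,\|\delta\|_\infty^{1/N}\,|\lambda_j(t)|,\qquad j=1:N.$$
\end{itemize}
If the spectra of all members lie in a fixed finite union of rays, for instance if they are real, then these statements are also equivalent to:
\begin{itemize}
\item[(iv)] The eigenvalues are determined to high relative accuracy, that is, {\rm(iii)} holds with $\|\delta\|_\infty$ in place of $\|\delta\|_\infty^{1/N}$.
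\end{itemize}
If the family is real and has positive spectrum, then they are also equivalent to:
\begin{itemize}
\item[(v)] $c_0,c_1,\ldots,c_N$ are subtraction-free.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M(t,r)=|c_0(t)|\prod_{j=1}^N\max\{r,|\lambda_j(t)|\}$. By Jensen's formula, $M(t,r)$ is the geometric mean of $|p(\lambda;t)|$ on $|\lambda|=r$. Also, $|p(\lambda;t)|\leq2^NM(t,r)$ on that circle. Hence
\begin{equation}\label{mahler}
M(t,r)^2\leq H(t,r)\leq4^NM(t,r)^2.
\end{equation}

\emph{(i) implies (ii).} Multiply $r$ and the $t_i$ by factors in $[e^{-\epsilon_0},e^{\epsilon_0}]$. By (i), and by Lemma \ref{sf}(ii) applied to $|c_0|^2$, the quantity $M$ grows by at most a fixed factor. By \eqref{mahler}, so does $H$. Then $H$ is subtraction-free by Lemma \ref{sf}(ii).

\emph{(ii) implies (iii).} We prove (iii) for complex perturbations, which we need in the next step. For $\|\delta\|_\infty\leq1$, Lemma \ref{sf}(ii) gives a constant $\Gamma_1$ such that
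$$|c_j(te^\delta)|^2r^{2(N-j)}\leq H(te^\delta,r)\leq\Gamma_1H(t,r).$$
By Lemma \ref{sf}(i) and \eqref{mahler}, there is then a constant $C_1$ such that
\begin{equation}\label{nocancel}
\sum_{j=0}^N\widehat{c_j}(t)\,r^{N-j}\leq C_1M(t,r),\qquad t\in\T,\quad r>0.
\end{equation}
Consequently, for $z\in\mathbb{C}^m$ with $\epsilon:=\|z\|_\infty\in(0,1]$ and for $\lambda\neq0$,
\begin{equation}\label{pert}
|p(\lambda;te^z)-p(\lambda;t)|\leq(e^{d\epsilon}-1)\,C_1M(t,|\lambda|)\leq C_2\,\epsilon\,M(t,|\lambda|).
\end{equation}

Let $\eta=3(C_2\epsilon)^{1/N}$, and assume that $\epsilon$ is so small that $\eta\leq1/(8N)$. Consider the discs $|\lambda-\lambda_j(t)|<\eta|\lambda_j(t)|$. If $\lambda\neq0$ lies in none of them, then
$$\frac{|p(\lambda;t)|}{M(t,|\lambda|)}=\prod_{j=1}^N\frac{|\lambda-\lambda_j(t)|}{\max\{|\lambda|,|\lambda_j(t)|\}}\geq\Big(\frac{\eta}{1+\eta}\Big)^N>C_2\epsilon.$$
By \eqref{pert} and Rouch\'e's theorem, $p(\cdot;te^z)$ and $p(\cdot;t)$ have equally many roots in each connected component of the union of the discs. In particular, $p(\cdot;te^z)$ has $N$ nonzero roots. Within a component, the moduli of the centers differ by a factor of at most $((1+\eta)/(1-\eta))^N<2$. So the component of $\lambda_j(t)$ has diameter at most $4N\eta|\lambda_j(t)|$. Thus, for all sufficiently small $z$, the roots can be paired so that
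\begin{equation}\label{holder}
|\lambda_j(te^z)-\lambda_j(t)|\leq C_3\,\|z\|_\infty^{1/N}\,|\lambda_j(t)|.
\end{equation}

\emph{(iii) implies (i).} If paired moduli differ by at most a given factor, so do ordered moduli.

\emph{(ii) implies (iv) for spectra on rays.} Choose $0<\alpha\leq\pi/2$ such that the sectors of half-angle $\alpha$ of the rays are disjoint. Choose $\sigma>0$ such that \eqref{holder} holds for $\|z\|_\infty\leq\sigma$ and $C_3\sigma^{1/N}<\sin\alpha$. For $t\in\T$ and $\|\delta\|_\infty=1$, let $q(\lambda,\zeta)=p(\lambda;te^{\zeta\delta})$. Given $\zeta\in S_\sigma$, apply \eqref{holder} at the point $te^{(\re\zeta)\delta}\in\T$ with $z=\ii(\im\zeta)\delta$. It shows that $q(\cdot,\zeta)$ has $N$ roots, all of them in the sectors. By Lemma \ref{schwarz}, the eigenvalues on each ray satisfy
$$\left|\log\frac{\lambda_j(te^{\xi\delta})}{\lambda_j(t)}\right|\leq\frac\alpha\sigma\,|\xi|,\qquad\xi\in\mathbb{R}.$$
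Since $\alpha$ and $\sigma$ do not depend on $t$ or $\delta$, this gives (iv). Clearly, (iv) implies (i).

\emph{The case of positive spectrum.} Here $c_j/c_0$ is a sum of products of $j$ positive eigenvalues. So (i) and the hypothesis on $c_0$ give $c_j(te^\delta)\leq\Gamma_2c_j(t)$ for $\|\delta\|_\infty\leq\epsilon_0$, and (v) follows from Lemma \ref{sf}(ii). Conversely, (v) implies (ii), because sums and products of subtraction-free polynomials are subtraction-free.
\end{proof}

\begin{remark}\normalfont
Suppose that some member has $N$ distinct finite nonzero eigenvalues. Then (iv) holds if and only if $\kappa_s$ is bounded. Indeed, (iv) gives $\kappa^{(i)}\leq C$. Conversely, the points $t$ with simple spectrum are dense, and on a path $te^{\xi\delta}$, $0\leq\xi\leq1$, from such a point the discriminant has finitely many zeros. A bound on $\kappa_s$ can be integrated along this path and then extended to all $t$ by continuity.
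\end{remark}

\begin{remark}\normalfont\label{hyp}
The hypothesis on $c_0$ is not used in deriving (iii) and (iv) from (ii), but it cannot be dropped from the theorem. With $s=t_1-1$, the root of $(s^2+t_2^2)\lambda-(s^2+st_2+t_2^2)$ stays in $[1/2,3/2]$, while $\kappa^{(1)}=1/t_2$ at $s=0$. Some hypothesis on the spectrum is also needed for (iv). The family $c_0=1$, $c_j=t_j$ satisfies (ii) and contains $(1-\lambda)^N$, where the exponent $1/N$ is attained.
\end{remark}

\begin{remark}\normalfont\label{algo}
Inequality \eqref{nocancel} has a computational meaning. Round the parameters and evaluate the $c_j$ term by term in floating point arithmetic with unit roundoff $u$, without overflow or underflow. Under (ii), the error in $p$ satisfies \eqref{pert} with $\epsilon=O(u)$. So the roots of the computed polynomial have relative errors $O(u^{1/N})$. A precision of $Nb+O(1)$ bits therefore reduces every member of the family to a scalar polynomial whose roots carry $b$ correct bits of all its finite nonzero eigenvalues, independently of their moduli.
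\end{remark}

\subsection{Applications}
For singular values, the next corollary gives the exact condition that lies between the necessary and the sufficient conditions recalled in section \ref{secintro}.

\begin{corollary}\label{svd}
Let $A(t)$ be a matrix of real polynomials with constant rank $N\geq1$ on $\T$.
\begin{itemize}
\item[(i)] Its nonzero singular values are determined to high relative accuracy if and only if, for $j=1:N$, the sum of the squares of its $j\times j$ minors is subtraction-free.
\item[(ii)] Assume that its entries are linear forms in $t$ and that the nonzero coefficients of each minor have a common sign. If every $t_i$ is multiplied by a factor in $[1/\tau,\tau]$, then every nonzero singular value is multiplied by a factor in $[\tau^{1-2N},\tau^{2N-1}]$.
\end{itemize}
\end{corollary}

\begin{proof}
By the Cauchy--Binet formula, the characteristic coefficients of $A^TA-\lambda I$ are, up to a common sign, $c_0=1$ and the sums in (i). So (i) follows from Theorem \ref{main}.

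In case (ii), $c_j$ has nonnegative coefficients and degree $2j$. Let $\epsilon=\log\tau$, $\|\delta\|_\infty\leq\epsilon$, and $\delta'_i=\delta_i+\epsilon\in[0,2\epsilon]$. Then $w(\delta')\leq4N\epsilon$ and $A(te^{\delta'})=\tau A(te^\delta)$. Theorem \ref{weyl} gives $\tau\sigma_j(A(te^\delta))\leq\tau^{2N}\sigma_j(A(t))$. Exchanging $t$ and $te^\delta$ gives the lower bound.
\end{proof}

Part (ii) recovers the Demmel--Kahan bound for bidiagonal matrices \cite{DK} with the same exponent, and gives it for all total signed compound matrices. Part (i) can also be read in the other direction. Strictly row diagonally dominant matrices with a fixed sign pattern have well-determined singular values when they are parametrized by the moduli of their nonzero off-diagonal entries and by their diagonally dominant parts \cite{DDY}. So their sums of squared minors are subtraction-free, although individual minors may change sign.

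We end with nonsymmetric examples.

\begin{example}\normalfont\label{tn}
A square product of nonnegative bidiagonal matrices is totally nonnegative, so its eigenvalues are nonnegative. Its characteristic polynomial is affine in each nonzero entry of each factor. Theorem \ref{affine} gives $\kappa^{(i)}\leq1$, which is the phenomenon exploited by Koev \cite{Koev}.

The same reasoning works for any degree. Let $Z_q(\lambda)$ be as in the proof of Theorem \ref{distance}, and let $P(\lambda;t)$ be an $n\times n$ submatrix of
$$\big(D_1+F_1Z_q(\lambda)\big)\big(D_2+F_2Z_q(\lambda)\big)\cdots\big(D_L+F_LZ_q(\lambda)\big).$$
Here the $D_l$ and $F_l$ are $q\times q$ diagonal matrices whose diagonal entries are the parameters. Assume that $P(\lambda;t)$ is regular on $\T$. A change in one parameter changes $P$ by a term of rank at most one, so the family is multi-affine.

The bi-infinite block Toeplitz matrix of each factor is nonnegative and bidiagonal. Hence the block Toeplitz matrix $[B_{j-i}]$ of $P$, which is a submatrix of their product, is totally nonnegative. By the factorization theory of Lam and Pylyavskyy \cite{LP}, a regular $n\times n$ matrix polynomial with this property is a finite product of elementary factors whose determinants vanish only at $0$ or at real points of sign $(-1)^n$. So Theorem \ref{affine} applies to $P((-1)^n\lambda;t)$. Multiplying one parameter by $\tau>1$ multiplies every finite nonzero eigenvalue by a factor in $[1/\tau,\tau]$, for all $n$, $q$, and $L$.
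\end{example}

%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secfinal}
For proper families with real spectrum and subtraction-free $|c_0|^2$, we have shown that cancellation in the determinant is the only obstacle to determining all the eigenvalues to high relative accuracy. The moduli of the eigenvalues, their gaps, and the lack of symmetry play no role. For real multi-affine families with eigenvalues in $[0,\infty]$, this obstacle cannot occur, and each parameter contributes at most $1$ to the relative condition number. For a real matrix polynomial with eigenvalues in $[0,\infty]$, this gives a sharp bound on the componentwise condition numbers in terms of the real distance to the loss of that property.

Two questions are left open. For spectra that are not confined to finitely many rays, we have characterized H\"older accuracy, but not the boundedness of the condition numbers. Also, Remark \ref{algo} uses extended precision, and we do not know whether all the families covered by Theorem \ref{affine}(i) admit efficient algorithms that attain high relative accuracy in working precision.

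\end{document}
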